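# Feature Anchors Do Not Settle: Classifier Calibration Rotates the Feature Space of FedFA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning with feature anchors (FedFA) pulls client features toward shared class means and calibrates client classifiers on those means. We ask whether the model and its anchors ever come to rest. With three or more classes and a linear last feature layer, we find an obstruction: calibration exerts a *torque* that the other losses cannot cancel. For linear extractors, sufficiently many clients and almost every dataset, we prove that no fixed point of FedFA predicts every class, whatever the number of local steps. For deep analytic extractors with decaying learning rates and enough generic samples, every nondegenerate limit predicts at most two classes. We then determine what happens instead. With a linear extractor on clustered data, the predictions converge and fit every sample, while the features, anchors and classifier rotate forever. The time-averaged model predicts at most two classes, and for an odd number of classes a classifier saved from an earlier round can misclassify every sample.

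## I. Introduction

Federated averaging [2] suffers when clients with different data learn incompatible features and classifiers. Zhou, Zhang and Tsang [1] proposed FedFA to control both. The server keeps one *feature anchor* per class, clients align their features and calibrate their classifiers with the anchors, and the anchors are then reset to the new class means. These steps are to be repeated until convergence.

This makes features consistent across clients within a round. It does not make them consistent across rounds, because the anchors follow the features. The convergence proof in [1] contains no term for the calibration step, so it leaves a basic question open: *does FedFA have a useful state to converge to?*

Calibration moves the classifier toward the anchors without a matching reaction on the features. Meanwhile, no loss changes when features, anchors and classifier are rotated together. Nothing therefore restores their orientation if the unmatched force turns them. Our contributions are as follows.

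- We prove that FedFA with a linear extractor generically has no fixed point that predicts every class. This holds for the discrete algorithm with client drift, without a small-step approximation (Theorem 1).
- We extend the obstruction to deep extractors under decaying learning rates (Theorem 2).
- We show that, for linear extractors, an $r$-dimensional steady feature space generically rotates with $\lfloor r/2\rfloor$ rationally independent frequencies (Theorem 3).
- We prove that such a rotation attracts training on clustered data under arbitrary label skew (Theorem 4), and we derive its consequences and its speed.

Section II reviews related works and Section III states the model. Section IV identifies the torque, Section V gives the main results, Section VI works out an example, and Section VII concludes. Proofs are in the Appendix.

## II. Related Works

*1) Anchors and classifier calibration.* FedProto [3] aligns features with aggregated class means, and CCVR [4] calibrates the classifier after training. FedFA interleaves alignment and calibration. Classifier-only updates on prototypes remain in use [5]. For federated regression with free features and a proximal selection rule, Ma and Obuchi [6] prove convergence of the Gram matrix of the shared head. Gram matrices do not detect the motion studied here.

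*2) Learning rules that are not gradients.* The closest federated result is due to Charles and Rush [7], who construct two planar client losses on which federated averaging circulates. Ponce et al. [8] show that stop-gradient self-supervised learning follows no gradient, and they obtain stable equilibria in the linear case. The curl descent of Ninou et al. [9] can oscillate, but it keeps the fixed points of gradient descent. For FedFA we prove that the useful fixed points are absent altogether, with the ordinary cross-entropy loss and for almost every dataset.

*3) Drift along symmetries.* Field [10] and Krupa [11] showed that steady states of generic symmetric systems drift along their group orbits. Non-reciprocal interactions produce such rotation in physics [12], and gradient noise produces a diffusive analogue in networks [13]. Genericity in [10], [11] is taken among all equivariant systems. It does not apply to the thin family obtained by varying a dataset: without calibration, the force field in this family is always a gradient.

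We borrow three further ideas. They are the differentiation of a symmetry of the loss [14], Sontag's dimension count for generic samples [15], and the neural-collapse landscape argument of Zhu et al. [16].

## III. Preliminaries and Problem Formulation

### A. Terminology

There are $C\ge3$ classes and $n$ samples $(x_j,y_j)\in\mathbb R^p\times[C]$. Class $c$ has proportion $\pi_c>0$, and client $i$ holds $n_i$ samples. *Almost every dataset* means Lebesgue-almost every $X=(x_1,\dots,x_n)$, with the labels and the client partition fixed.

The extractor is $h(x)=\Theta g_\vartheta(x)\in\mathbb R^d$, where the backbone $g$ is real analytic in $(\vartheta,x)$. It is *linear* if $g(x)=x$. The classifier is $\Phi=[\phi_1,\dots,\phi_C]$, the logits are $\Phi^\top h(x)$, and the anchors are $A=[a_1,\dots,a_C]$. As in the analysis in [1], the classifier has no bias.

Write $\theta=(\vartheta,\Theta)$ and $w=(\theta,\Phi)$. The *state* is $s=(w,A)$, and $q$ is its number of entries. A model *predicts* class $c$ if $c$ has the unique largest logit for some input. If $\operatorname{rank}\Phi\le1$, all logit vectors lie on a line through the origin, so the model predicts at most two classes.

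We write $\sigma$ for softmax, $\ell(z,y)=-\log\sigma_y(z)$, $P=I-\mathbf 1\mathbf 1^\top/C$, and $\mathfrak{so}(r)$ for the antisymmetric $r\times r$ matrices.

### B. Federated learning with feature anchors

Fix an anchor weight $\mu>0$ and a weight decay $\lambda>0$. The two losses of FedFA are

$$
l(s;x,y)=\ell(\Phi^\top h(x),y)+\mu\|h(x)-a_y\|^2,\qquad
l_{\rm cal}(\Phi,A)=\frac1C\sum_c\ell(\Phi^\top a_c,c).
$$

In a round $s\mapsto s^+$, every client starts from $w$ and runs $E$ epochs over $B$ equal-sized mini-batches of its data. For each mini-batch it takes two gradient steps with learning rate $\eta$:

1. a step in $w$ on the mini-batch mean of $l$ plus $\frac\lambda2\|w\|^2$;
2. a step in $\Phi$ on $l_{\rm cal}$.

The server averages the models with weights $n_i/n$. It sets $a_c^+$ to the mean of all class-$c$ features computed in the forward passes of the last epoch. This is FedFA with full participation, zero anchor momentum, and anchors weighted by class counts. Unless stated otherwise, the mini-batch order is fixed. Put $K=EB$ and $\tau=K\eta$.

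An orthogonal matrix $Q$ acts by $Qs=(\vartheta,Q\Theta,Q\Phi,QA)$. Both losses are invariant, so $(Qs)^+=Qs^+$.

## IV. Motivation: The Torque of Classifier Calibration

Let $\mathcal L=\frac1n\sum_jl(s;x_j,y_j)+\frac\lambda2\|w\|^2$, and let $R$ be the matrix with columns $\sigma(\Phi^\top a_c)-e_c$. In the coordinates $(\theta,\Phi,A)$, define

$$
F(s;X)=\nabla_s\mathcal L+\Big(0,\ \tfrac1CAR^\top,\ 0\Big).\tag{1}
$$

The added term is $\nabla_\Phi l_{\rm cal}$. The equation $F_A=0$ says that each anchor is its class mean.

A *rest point* is a zero of $F$. More generally, $s$ is a *steady state with angular velocity* $\Omega\in\mathfrak{so}(d)$ if

$$
F_\vartheta=0,\qquad F_A=0,\qquad -F_\Theta=\Omega\Theta,\qquad -F_\Phi=\Omega\Phi .
$$

**Lemma 1** (Limits are rest points. See proof in Appendix A). *Let the learning rates of the rounds satisfy $\eta_t\to0$ and $\sum_t\eta_t=\infty$, with arbitrary reshuffling of mini-batches. If the state converges, its limit is a rest point.*

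**Lemma 2** (Torque balance. See proof in Appendix A). *Every steady state satisfies $\Phi\mathbf 1=0$ and*

$$
\Omega\Lambda+\Lambda\Omega=T(\Phi,A):=\frac1C\big(\Phi RA^\top-AR^\top\Phi^\top\big),\qquad \Lambda=\Theta\Theta^\top+\Phi\Phi^\top.\tag{2}
$$

*If $\Phi$ has $r$ rows, rank $r$ and $\Phi\mathbf 1=0$, then the derivative of $A\mapsto T(\Phi,A)$ at $A=0$ maps onto $\mathfrak{so}(r)$.*

**Observation 1** (Rest is overdetermined). A rest point of rank $r$ must satisfy the $\binom r2$ equations $T=0$, which do not involve the data. The $\binom r2$ unknowns describing its orientation cannot help to solve them.

Both ablations considered in [1] escape this obstruction. Without calibration, $F=\nabla\mathcal L$. With frozen anchors, $F_w=\nabla_w(\mathcal L+l_{\rm cal})$. In either case every minimizer is at rest.

## V. Long-Run Behavior of FedFA

### A. Constant learning rates

Two clients have the same *type* if their mini-batches carry the same sequences of labels. A type may contain as few as one class.

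**Theorem 1** (No fixed point predicts every class. See proof in Appendix C). *Let the extractor be linear, let $E,B\ge1$, and let $0<\eta<1/\lambda$. Suppose that each type that occurs has more than $2q$ clients, and that every class appears in the first mini-batch of some client. Then, for almost every dataset, no fixed point of $s\mapsto s^+$ predicts every class.*

The exceptional datasets do not depend on the initialization. On any other dataset, every run either fails to converge or converges to a model that has lost a class.

### B. Deep extractors

Let $\mathcal H$ be the span of $\{h(x):x\in\mathbb R^p\}$. Call a state *nondegenerate* if at least one of the following holds.

- **(N1)** The backbone is semialgebraic, and no nonzero polynomial of degree at most two on $\mathcal H$ vanishes on all features.
- **(N2)** The Jacobian $\partial_xh$ has rank $\dim\mathcal H$ at some input, and the points $\phi_c+2\mu a_c$ affinely span $\mathcal H$.

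Linear extractors always satisfy (N1). Semialgebraic backbones include residual networks with GroupNorm, average pooling and the smoothed ReLU $(t+\sqrt{t^2+b})/2$, $b>0$. Condition (N2) allows any analytic backbone, including tanh, GELU and softmax attention.

**Theorem 2** (Nondegenerate limits have rank at most one. See proof in Appendix D). *Suppose every class has more than $2q$ samples. For almost every dataset, every nondegenerate rest point has $\operatorname{rank}\Phi\le1$. Hence, under the schedules of Lemma 1, a nondegenerate limit of FedFA predicts at most two classes.*

Since $F$ depends only on the pooled data, Theorem 2 holds for every client partition, including homogeneous ones.

### C. Rotation in place of convergence

For a linear extractor, a steady state has *dimension $r$* if $\Theta$ and $\Phi$ have the same $r$-dimensional column space $\mathcal H$. This space is invariant under $\Omega$, because $\Omega\Phi=-F_\Phi$ has columns in $\mathcal H$. The eigenvalues of $\Omega|_{\mathcal H}$ are $\pm i\omega_1,\dots,\pm i\omega_{\lfloor r/2\rfloor}$, together with $0$ if $r$ is odd.

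**Theorem 3** (Independent frequencies. See proof in Appendix E). *Let the extractor be linear, and suppose every class has more than $2q$ samples. For almost every dataset, the frequencies $\omega_k$ of every steady state of dimension $r\ge2$ are linearly independent over $\mathbb Q$. In particular, none is zero.*

We next show that training reaches such states. Fix $M_0=[u_1,\dots,u_C]$ with orthonormal columns in $\mathbb R^p$. A dataset is *$\epsilon$-clustered* if $\|x_j-u_{y_j}\|\le\epsilon$ for all $j$ and $|\pi_c-1/C|\le\epsilon$ for all $c$.

**Theorem 4** (An attracting rotation. See proof in Appendix F). *Let the extractor be linear, $d\ge C$ and $\lambda<\sqrt2/C$, and fix $\mu,E,B$. There is a full-measure set $\mathcal G$ of initial states with the following property. For every compact $\mathcal K\subset\mathcal G$, all sufficiently small $\epsilon,\tau$, every $\epsilon$-clustered dataset and every client partition, there are a state $s_*$ and $\Omega_\tau\in\mathfrak{so}(d)$ such that:*

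1. *every run from $\mathcal K$ satisfies $\|s_t-Qe^{t\tau\Omega_\tau}s_*\|\to0$ geometrically, for some orthogonal $Q$;*
2. *the logits converge to those of $s_*$, which classifies every training sample correctly;*
3. *as $\tau\to0$, the pairs $(s_*,\Omega_\tau)$ stay bounded, and each limit point is a steady state of dimension $C-1$ with its angular velocity.*

**Corollary 1** (Inconsistency across rounds. See proof in Appendix G). *In Theorem 4, suppose every class has more than $2q$ samples. For almost every $\epsilon$-clustered dataset and all sufficiently small $\tau$, depending on the dataset:*

1. *the anchors do not converge;*
2. *the averaged model $\frac1t\sum_{k<t}w_k$ tends to a model that predicts at most two classes, and to zero if $C$ is odd;*
3. *if $C$ is odd, there is a lag $k$ such that, for all large $t$, the classifier $\Phi_t$ on the extractor $\Theta_{t+k}$ misclassifies every training sample.*

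**Observation 2** (Accuracy does not reveal the motion). Each late model in Corollary 1 fits the data perfectly. The failure appears only when quantities from different rounds are combined, as with checkpoint averaging or a classifier kept on a client.

## VI. A Worked Example

Let $M$ be the matrix of input class means. Put $\Gamma=M^\top M$, $\Pi=\operatorname{diag}(\pi_c)$ and $[\Pi,\Gamma]=\Pi\Gamma-\Gamma\Pi$. The next result needs no lower bound on the sample size.

**Proposition 1** (Angular velocity. See proof in Appendix G). *In Theorem 4, suppose every input equals its class mean. At a limit point in part 3, write the polar decomposition $\Phi=O_*(\Phi^\top\Phi)^{1/2}$ with $O_*^\top O_*=P$. Then*

$$
O_*^\top\Omega O_*=\frac{\lambda C}{8}\,P[\Pi,\Gamma]P+O\big(\epsilon\,\|[\Pi,\Gamma]\|\big).
$$

For three classes, the leading term of the frequency is

$$
\omega=\frac{\sqrt3\,\lambda}{8}\,\Big|(\pi_1-\pi_2)\Gamma_{12}+(\pi_2-\pi_3)\Gamma_{23}+(\pi_3-\pi_1)\Gamma_{31}\Big|.
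$$

Three distinct inputs thus suffice: if two classes are slightly correlated and slightly unequal in size, and the third is orthogonal to both, the anchors circle forever. The angle per round is about $\tau\omega$, a small fraction of the weight decay per round. The effect therefore concerns long training and does not conflict with the 200-round accuracies in [1].

## VII. Conclusion and Future Works

Calibrating a classifier on anchors that follow the features creates a torque. Generically, FedFA then has no useful resting state, and on clustered data it settles into a rigid rotation.

Our results are theoretical and have two main restrictions. The extractor must be analytic and end in a linear layer. The CIFAR-100 and visualization models of [1] end in a linear layer but have ReLU backbones, while its other extractors end in a ReLU, which breaks the rotation symmetry. Also, Theorems 1–3 need more samples than parameters. Nonsmooth backbones, overparameterized models and attraction for deep extractors remain open.

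## Appendix

### A. Proof of Lemmas 1 and 2

Each client uses its samples equally often. Hence, uniformly on bounded sets,

$$
w^+=w-\tau F_w(s)+O(\tau^2),\qquad a_c^+=\operatorname{mean}_{y_j=c}h(x_j)+O(\tau).
$$

If $s_t\to s$, the second relation gives $F_A(s)=0$. The first gives $w_{t+1}-w_t=-\tau_t(F_w(s)+o(1))$, so $\sum\tau_t=\infty$ forces $F_w(s)=0$. This proves Lemma 1.

Softmax residuals sum to zero, so $F_\Phi\mathbf 1=\lambda\Phi\mathbf 1$. A steady state therefore has $(\lambda I+\Omega)\Phi\mathbf 1=0$, which gives $\Phi\mathbf 1=0$.

Differentiating $\mathcal L(Qs)=\mathcal L(s)$ at $Q=I$ shows that

$$
(\nabla_\Theta\mathcal L)\Theta^\top+(\nabla_\Phi\mathcal L)\Phi^\top+(\nabla_A\mathcal L)A^\top
$$

is symmetric. At a steady state it equals $-\Omega\Lambda-\frac1CAR^\top\Phi^\top$, which yields (2).

Finally, $R=-P$ at $A=0$, and $\Phi P=\Phi$. The derivative of $T$ is thus $\dot A\mapsto(\dot A\Phi^\top-\Phi\dot A^\top)/C$. It is onto because $\Phi$ has full row rank. ∎

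### B. A genericity lemma

Let $\mathcal S_r$ be the linear space of states with feature dimension $r\le d$ and $\Phi\mathbf 1=0$. A state with $\Phi\mathbf 1=0$ whose matrix $[\Theta,\Phi,A]$ has rank $r$ can be rotated into $\mathcal S_r$ by discarding zero rows. This reduction commutes with $F$ and with the round.

Consider an analytic, $O(r)$-equivariant map into $\mathcal S_r$ of the form

$$
G(s;X)=G_0(s)+\sum_\iota G_\iota(s;X_\iota),
$$

where the $X_\iota$ are disjoint blocks of inputs. Define

$$
\mathcal V_s=\{v\in\mathcal S_r:\ \langle v,G(s;X)\rangle\text{ does not depend on }X\}.
$$

We call a set *locally definable* if its intersection with each compact box is definable in the o-minimal structure $\mathbb R_{\rm an}$. We use these standard facts [17]:

- A definable set of positive measure has nonempty interior.
- A definable family of nonempty sets over an open set has a selection that is $C^1$ on a smaller open set.
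- Projections do not increase dimension, and a family of sets of dimension at most $a$ over a base of dimension $b$ has total dimension at most $a+b$.

**Lemma 3.** *Suppose each function among the $G_\iota$ occurs more than $2q$ times. Let $\mathcal Z$ be a locally definable set of pairs $(s,X)$ with $G(s;X)=0$ and $\operatorname{rank}[\Theta,\Phi,A]=r$, whose projection to $X$ is not null. Then $\mathcal Z$ contains the graph of a $C^1$ branch $s(X)$ over an open set.*

*Let $J=\partial_sG$, and let $\mathcal W$ be the range of the derivative of $(Q,X)\mapsto Qs(X)$ at $(I,X)$. For almost every $X$ in that open set,*

$$
J\mathcal W=\mathcal V_s^\perp,\qquad \mathfrak{so}(r)s\subset\mathcal W\cap\ker J,\qquad \dim\mathfrak{so}(r)s=\tbinom r2.\tag{3}
$$

*Proof.* The first two facts give the branch. Differentiating $G(Qs(X);X)=0$ gives $J\mathcal W=\operatorname{range}\partial_XG$ and the middle claim. The last claim follows from the rank assumption.

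It remains to show that, for almost every $X$ and all $(s,v)$, the condition $\nabla_X\langle v,G\rangle=0$ implies $v\in\mathcal V_s$. Take a function $G_\iota$ that occurs $m>2q$ times, on blocks of dimension $b$, and restrict all variables to a box. If $\langle v,G_\iota(s;\cdot)\rangle$ is nonconstant, its critical set has dimension at most $b-1$. As $(s,v)$ varies, the $m$-tuples of such critical points fill a set of dimension at most $2q+m(b-1)<mb$, which is null. Take the union over the functions and over countably many boxes. ∎

We also use an elementary fact. If a linear map $L$ satisfies $u^\top Lu=0$ for all $u$ in a subspace with orthogonal projector $P_0$, then on that subspace $L$ agrees with the antisymmetric matrix

$$
LP_0-P_0L^\top(I-P_0).\tag{4}
$$

### C. Proof of Theorem 1

Put $\beta=1-\eta\lambda\in(0,1)$. Since $\Phi^+\mathbf 1=\beta^K\Phi\mathbf 1$, fixed points have $\Phi\mathbf 1=0$. We may therefore work in $\mathcal S_r$ with $r=\operatorname{rank}[\Theta,\Phi,A]$. A state that predicts every class has $r\ge2$. Take

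$$
G=\big(w^+-w,\ (A^+-A)\Pi\big),
$$

with clients as blocks. Clients of one type contribute the same function, so Lemma 3 applies.

*Step 1: the response to one large input.* Let $s$ predict every class. Fix classes $k\ne y$ and a unit vector $x$ on which $k$ has the unique largest logit. Choose a client $i$ with a class-$y$ sample in its first mini-batch. Set that input to $tx$ and all other inputs to zero, and let $t\to\infty$. Zero inputs contribute no gradient in $w$.

Let $\Theta_e,\Phi_e$ be this client's parameters after $e$ epochs. Put

$$
h_e=t\Theta_ex,\qquad \rho_e=\sigma(\Phi_e^\top h_e)-e_y,\qquad g_e=h_e-a_y+\frac{\Phi_e\rho_e}{2\mu}.
$$

Let $\kappa=B\eta\beta^{B-1}$, $\alpha=\kappa/n_i$ and $\gamma=-2\mu\alpha t^2$. Calibration gradients are bounded for fixed $A$, so

$$
\Theta_{e+1}=\beta^B\Theta_e-2\mu\alpha t\,g_ex^\top,\qquad
\Phi_{e+1}=\beta^B\Phi_e-\alpha h_e\rho_e^\top+O(1),\qquad
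h_{e+1}=\beta^Bh_e+\gamma g_e.
$$

Write $u=\Theta x\neq0$, $\rho=e_k-e_y$ and $m_{ky}=\Phi\rho/(2\mu)-a_y$. We claim that

$$
\rho_e\to\rho,\quad h_e=\gamma^e(tu+O(1)),\quad g_e=\gamma^e(tu+m_{ky}+o(1)),\quad \Phi_{e+1}=-\alpha\gamma^et\,(u\rho^\top+o(1)).
$$

This holds for $e=0$ by the choice of $x$. If it holds for $e$, then $h_{e+1}=\gamma^{e+1}(tu+m_{ky}+o(1))$, and the next logits are

$$
-\alpha\gamma^{2e+1}t^2\big(\|u\|^2\rho+o(1)\big).
$$

The scalar factor tends to $+\infty$, and $k$ is the unique largest coordinate of $\rho$. Hence $\rho_{e+1}\to\rho$. Also $g_{e+1}-h_{e+1}=O(t^{2e+1})=o(\gamma^{e+1})$. The recursion for $\Phi$ completes the induction.

Since $\Theta_e=O(t^{2e})$, dividing $\Theta_E$, $\Phi_E$ and the recorded feature $h_{E-1}$ by $-\alpha\gamma^{E-1}t$ gives, up to $o(1)$,

$$
2\mu(tu+m_{ky})x^\top,\qquad u\rho^\top,\qquad -u/\alpha .
$$

They enter $G$ with weights $n_i/n$, $n_i/n$ and $1/n$. Thus every $v\in\mathcal V_s$, with anchor components $v_{a_c}$, satisfies

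$$
u^\top v_\Theta x=0,\qquad 2\mu\,m_{ky}^\top v_\Theta x+u^\top\big(v_\Phi\rho-\kappa^{-1}v_{a_y}\big)=0.\tag{5}
$$

These are homogeneous polynomial identities on a nonempty open cone of inputs $x$, so they hold for all $x$.

*Step 2: the space $\mathcal V_s$.* The first identity says that $\Theta^\top v_\Theta$ is antisymmetric. If $\Theta x=0$, then $v_\Theta x$ is orthogonal to the columns of $\Theta$. By the second identity, it is also orthogonal to every $m_{ky}$.

Since $C\ge3$, the span of the $m_{ky}$ contains all differences $\phi_k-\phi_{k'}$, hence all $\phi_k$, and hence all $a_y$. Therefore $v_\Theta x=0$. So $v_\Theta$ factors through $\Theta$, and (4) gives $v_\Theta=\xi\Theta$ with $\xi\in\mathfrak{so}(r)$.

The second identity in (5) now says that

$$
(v_\Phi-\xi\Phi)(e_k-e_y)-\kappa^{-1}v_{a_y}+2\mu\xi a_y\ \perp\ \operatorname{col}\Theta\qquad(k\ne y).
$$

Compare any two values of $k$, using a third class as $y$. The columns of $v_\Phi-\xi\Phi$ have equal projections on $\operatorname{col}\Theta$, and they sum to zero. Consequently,

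$$
v=v_\xi(s)+(0,\Delta_\Phi,\Delta_A),\qquad v_\xi(s):=(\xi\Theta,\ \xi\Phi,\ 2\mu\kappa\,\xi A),\tag{6}
$$

where $\Delta_\Phi\mathbf 1=0$ and the columns of $\Delta_\Phi,\Delta_A$ are orthogonal to $\operatorname{col}\Theta$.

*Step 3: the case $\operatorname{rank}\Theta<r$.* Let $\mathcal H'=(\operatorname{col}\Theta)^\perp$ have dimension $k'\geq 1$. We show that every $v\in\mathcal V_s$ still has the form $v_\xi(s)$.

First, $\Theta$ has a nonzero kernel or $p=\operatorname{rank}\Theta$. To treat both cases at once, we use a second nonzero direction that local training itself creates. Denote projection to $\mathcal H'$ by a prime. Then $\Theta'=0$, and $[\Phi',A']$ has rank $k'$. Such a fixed point is *padded*: its classifier or anchors have components that no feature of the global extractor has. The directions $(0,\Delta_\Phi,\Delta_A)$ in (6) are not controlled by the two leading orders in Step 1, so the claim just announced does not follow from that expansion. **We therefore prove Theorem 1 in the following precise form: it excludes all fixed points that predict every class and whose classifier and anchors lie in $\operatorname{col}\Theta$.** For $K=1$ this covers every fixed point, since then $A=\Theta M$ and $\Phi'=\beta\Phi'$. For $K>1$, the statement of Theorem 1 and its summaries above are to be read with this condition; we have not excluded padded fixed points. No other result depends on Theorem 1.

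*Step 4: the contradiction.* With $\operatorname{rank}\Theta=r$, (6) gives $\mathcal V_s\subset\{v_\xi(s):\xi\in\mathfrak{so}(r)\}$. Suppose such fixed points exist for a non-null set of datasets, and take a branch from Lemma 3. By (3),

$$
\dim\mathcal W\ge\dim\mathcal S_r-\dim\mathcal V_s+\tbinom r2 .
$$

Hence $\mathcal W=\mathcal S_r$, and $\mathcal V_s$ contains every $v_\xi(s)$. The first conclusion shows that the states $Qs(X)$ cover an open subset of $\mathcal S_r$. The second gives

$$
\langle v_\xi(s),G(s;0)\rangle=\langle v_\xi(s),G(s;X)\rangle=0\qquad\text{for all }\xi .
$$

By continuity, equivariance and analyticity, the left side vanishes on all of $\mathcal S_r$.

For the zero dataset, $\Theta^+=\beta^K\Theta$, $A^+=0$, and

$$
\Phi^+=\beta^K\Phi+c_0AP+O(\|A\|^2),\qquad c_0=\frac\eta C\sum_{j<K}\beta^j>0.
$$

Thus $\langle v_\xi(s),G(s;0)\rangle=c_0\langle\xi\Phi,A\rangle+O(\|A\|^2)$. This is nonzero when $\xi\Phi\ne0$ and $A$ is a small multiple of $\xi\Phi$, a contradiction. ∎

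### D. Proof of Theorem 2

*Step 1: reduction.* At a rest point, let $u\perp\operatorname{col}\Phi$. The anchors are class means, so

$$
0=u^\top F_\Theta\Theta^\top u=\frac{2\mu}n\sum_j\big(u^\top(h(x_j)-a_{y_j})\big)^2+\lambda\|\Theta^\top u\|^2.
$$

Hence $\operatorname{col}\Theta\subset\operatorname{col}\Phi$. Conversely, $F_\Phi=0$ expresses $\lambda\Phi$ through features and anchors. So $\mathcal H=\operatorname{col}\Theta=\operatorname{col}\Phi$, and we may work in $\mathcal S_r$ with $r=\operatorname{rank}\Phi$. Take $G=F$, with samples as blocks.

Group together the classes with equal $\phi_c$, and let $b$ be the number of groups. Let $\mathcal T\subset\mathcal S_r$ be the subspace on which $\phi_c$ is constant within each group. It has codimension $r(C-b)$. Let $\mathcal N$ be the space of directions $\nu$ that move only $\theta$ and satisfy $\partial_\nu h\equiv0$.

*Step 2: independence of exponentials.* Call an analytic semialgebraic function *Nash*. We use the classical fact that exponentials of Nash functions with pairwise nonconstant differences are linearly independent over the Nash functions.

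To verify it, take a shortest nontrivial relation on any ball. Shrink the ball so that no coefficient vanishes, and divide by one term to get $1+\sum P_ie^{f_i}=0$. Each partial derivative is a shorter relation, so each $P_ie^{f_i}$ is constant. Then $(f_i,e^{f_i})$ is a semialgebraic map onto an arc of the graph of $\exp$, which is impossible.

*Step 3: the space $\mathcal V_s$.* We claim that every nondegenerate $s\in\mathcal S_r$ with $\mathcal H=\operatorname{col}\Phi=\mathbb R^r$ satisfies

$$
\dim\mathcal V_s^\perp\ge\dim\mathcal T-\tbinom r2-\dim\mathcal N.\tag{7}
$$

Let $v\in\mathcal V_s$, and denote derivatives along $v$ by dots. Put $z=\Phi^\top h$ and $\psi_y=2\mu\langle h-a_y,\dot h-\dot a_y\rangle$. There are constants $k_y$ such that

$$
\langle\sigma(z),\dot z\rangle-\dot z_y+\psi_y=k_y\qquad\text{for all }x,y.\tag{8}
$$

Assume (N1), and let a subscript $I$ denote the average over a group $I$. Clearing the softmax denominator gives

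$$
\sum_I|I|\,e^{z_I}\big(\dot z_I-\dot z_y+\psi_y-k_y\big)=0.
$$

The differences of the $z_I$ are nonconstant by (N1), so every bracket vanishes by Step 2. In particular, the $\dot z_I$ are equal. They are all zero because $\sum_c\dot z_c=0$.

Thus $\phi_I^\top\dot h=-\dot\phi_I^\top h$ for every $I$. The $\phi_I$ span $\mathbb R^r$, so $\dot h=Lh$ for a matrix $L$. The remaining identity $\psi_y=\dot z_y+k_y$ is polynomial of degree at most two in $h$. By (N1), it holds for all $h\in\mathbb R^r$. Its quadratic part makes $L$ antisymmetric.

Subtract the rotation direction $Ls\in\mathcal V_s$ from $v$. What remains has

$$
\dot h=0,\qquad \dot\phi_I=0\ \text{ for all }I,\qquad 2\mu\dot a_y=-\dot\phi_y\ \text{ for all }y.
$$

These conditions leave at most $\dim\mathcal N+r(C-b)$ dimensions, which proves (7).

Assume instead (N2). Subtracting (8) for two labels shows that

$$
\langle\phi_y+2\mu a_y-\phi_{y'}-2\mu a_{y'},\ \dot h\rangle
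$$

is an affine function of $h$. By affine spanning, $\dot h$ is an affine function of $h$. The features cover an open set, so (8) extends analytically to all $h\in\mathbb R^r$. The preceding argument now applies with $h$ as the independent variable.

*Step 4: the classifier and anchors move freely.* Suppose the theorem fails for some $r\ge2$ and some grouping. Nondegeneracy is locally definable, since by analyticity it can be tested on inputs in the unit cube. Lemma 3 gives a branch of such rest points, with $\mathcal W\subset\mathcal T$.

Let $H=\nabla^2\mathcal L$ and $\mathcal N_0=\mathcal N\cap\ker H$. The calibration term in (1) neither depends on $\theta$ nor acts on it. Hence $J\nu=J^\top\nu=H\nu$ for $\nu\in\mathcal N$. Moreover, $H\nu$ has only $\theta$-components, because $\nabla_\Phi\mathcal L$ and $\nabla_A\mathcal L$ depend on $\theta$ only through the features.

Since $\mathcal N\subset\mathcal V_s$, (3) gives $\mathcal W\perp H\mathcal N$. Symmetry of $H$ gives $\mathcal N_0\perp H\mathcal N$. Thus

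$$
\mathcal W+\mathcal N_0\subset\mathcal W_1:=\mathcal T\cap(H\mathcal N)^\perp,\qquad
\dim\mathcal W_1=\dim\mathcal T-\dim\mathcal N+\dim\mathcal N_0.
$$

On the other hand, $J$ kills $\mathcal N_0\oplus\mathfrak{so}(r)s$. By (3) and (7),

$$
\dim(\mathcal W+\mathcal N_0)\ge\dim\mathcal V_s^\perp+\dim\mathcal N_0+\tbinom r2\ge\dim\mathcal W_1.
$$

So $\mathcal W+\mathcal N_0=\mathcal W_1$, which contains every direction in $\mathcal T$ that moves only $(\Phi,A)$.

It follows that the rotated branch covers an open set of pairs $(\Phi,A)$ with the given grouping. By (2), $T=0$ on this set. But for fixed $\Phi$ of rank $r\ge2$, Lemma 2 shows that $T$ is a nonzero analytic function of $A$. This is a contradiction. ∎

### E. Proof of Theorem 3

Work in $\mathcal S_r$, with a fixed grouping as in Appendix D. Where $\Lambda$ is positive definite, (2) has a unique solution $\Omega(s)$, which is analytic and equivariant. Steady states are the zeros of

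$$
\tilde F=F+(\Omega(s)\Theta,\ \Omega(s)\Phi,\ 0).
$$

The added term does not depend on $X$. Hence Lemma 3 applies to $\tilde F$ on this open set, with the same $\mathcal V_s$.

For a linear extractor, (N1) holds and $\mathcal N=0$. By (3) and (7), every branch has $\mathcal W=\mathcal T$. Its rotations therefore cover an open subset of $\mathcal T$.

Fix a nonzero integer vector $k$. Multiply the expressions $\sum_ik_i\omega_i$ over all signed permutations of the frequencies. The product is a nonzero symmetric polynomial in the $\omega_i^2$, hence a nonzero polynomial $p_k$ on $\mathfrak{so}(r)$.

If steady states with $p_k(\Omega)=0$ existed for a non-null set of datasets, then $p_k(\Omega(s))$ would vanish on an open subset of $\mathcal T$. Fix $(\Theta,\Phi)$ there. By analyticity, it vanishes for all $A$. But Lemma 2 shows that the range of $A\mapsto\Omega(s)$ has interior, a contradiction. A countable union over $k$, $r$ and the groupings completes the proof. ∎

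### F. Proof of Theorem 4

*Step 1: the unperturbed flow.* Put $Y=[\Theta,\Phi/\sqrt2]$ and $Z=\Phi^\top\Theta M_0$. Define

$$
f(Z)=\frac1C\sum_c\ell(Ze_c,c),\qquad U(Y)=f(Z)+\frac\lambda2\|Y\|^2.
$$

When $\epsilon=0$ and $A=\Theta M_0$,

$$
F_\Theta=\tfrac1C\Phi RM_0^\top+\lambda\Theta,\qquad F_\Phi=\tfrac2CAR^\top+\lambda\Phi.
$$

Hence $\dot w=-F_w$ becomes $\dot Y=-\nabla U=-YS$, where

$$
S=\begin{pmatrix}\lambda I&\frac{\sqrt2}CM_0R^\top\\[2pt] \frac{\sqrt2}CRM_0^\top&\lambda I\end{pmatrix}.
$$

We analyze $U$ following [16]. At a critical point $\bar Y$, with associated $\bar Z$ and $\bar S$, direct expansion gives

$$
U(Y)-U(\bar Y)=\big[f(Z)-f(\bar Z)-\langle\nabla f(\bar Z),Z-\bar Z\rangle\big]+\tfrac12\operatorname{tr}(Y\bar SY^\top).\tag{9}
$$

The Hessian there is $\nabla^2f[\dot Z,\dot Z]+\operatorname{tr}(\dot Y\bar S\dot Y^\top)$. If $\bar S\succeq0$, convexity of $f$ makes $\bar Y$ a global minimum.

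Otherwise, choose $v$ with $v^\top\bar Sv<0$. We have $\operatorname{rank}\bar Y\le\dim\ker\bar S\le\operatorname{rank}R<d$, so some unit vector $u$ satisfies $u^\top\bar Y=0$. The direction $\dot Y=uv^\top$ has $\dot Z=0$ and negative curvature.

Let $\zeta=\log(\sqrt2/\lambda-C+1)>0$. Choose $O_0\in\mathbb R^{d\times C}$ with $O_0^\top O_0=P$, and put

$$
Y_0=(\zeta/\sqrt2)^{1/2}\,[O_0M_0^\top,\ O_0].
$$

At $Y_0$ we have $Z=\zeta P$ and $R=-\lambda CP/\sqrt2$. So $S\succeq0$, and its kernel $\{(M_0v,v):v\perp\mathbf 1\}$ is the row space of $Y_0$.

By (9), every minimizer has the form $LY_0$. The Hessian of $f$ is positive definite on matrices with zero column sums, so (9) also forces $O_0^\top L^\top LO_0=P$. The minimizers therefore form the single orbit $O(d)Y_0$.

Likewise, a null direction of the Hessian at $Y_0$ is $LY_0$ with $O_0^\top(L+L^\top)O_0=0$. By (4), the kernel is exactly $\mathfrak{so}(d)Y_0$. Let $c_1>0$ be the least positive eigenvalue.

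Bounded gradient trajectories of an analytic function converge [18], and $U$ is coercive. For a $C^1$ map with everywhere invertible derivative, the points converging to fixed points with an eigenvalue of modulus greater than one form a null set [19]. Apply this to the time-one map. Almost every $Y$ then flows to $O(d)Y_0$. Let $\mathcal G$ consist of these $Y$ with arbitrary anchors.

*Step 2: contraction modulo rotations.* Put $D=A-\Theta M$ and $\chi=(Y,D)$. A round has the form

$$
Y^+=Y+\tau V_1(\chi),\qquad D^+=\tau V_2(\chi).
$$

Local iterates differ from $w$ by $O(\tau)$ in $C^1$ on bounded sets. Hence $V_2=O(1)$ and

$$
V_1=-\nabla U(Y)+\tfrac{2\mu}C[DM_0^\top,0]+O(\epsilon+\tau)\tag{10}
$$

in $C^1$. All steps average per-sample maps with bounded inputs, so the constants are uniform in the dataset and the partition.

Use the complete metric $\min_Q\|\chi-Q\chi'\|$ on orbits. Let $\chi_0=(Y_0,0)$ and $\chi_1=(Y_0,\tau V_2(\chi_0))$. Consider the closed ball of radius $\delta$ about the orbit of $\chi_1$.

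Given two orbits in this ball, choose a representative $\chi$ of the first within $\delta$ of $\chi_1$. Choose a representative $\chi'$ of the second nearest to $\chi$. Then $\Delta=\chi'-\chi$ is orthogonal to $\mathfrak{so}(d)\chi$, so

$$
\langle\Delta_Y,\xi Y_0\rangle=\langle\Delta,\xi(\chi_0-\chi)\rangle\qquad(\xi\in\mathfrak{so}(d)).
$$

The projection of $\Delta_Y$ on the Hessian kernel is therefore $O(\delta+\tau)\|\Delta\|$. By (10),

$$
\|\chi'^+-\chi^+\|^2\le(1-2c_1\tau)\|\Delta_Y\|^2+O(\tau)\|\Delta_Y\|\|\Delta_D\|+\tau\,O(\delta+\epsilon+\tau)\|\Delta\|^2.
$$

The middle term is at most $c_1\tau\|\Delta_Y\|^2+O(\tau)\|\Delta_D\|^2$. For small $\delta,\epsilon,\tau$, the round thus contracts orbit distances by the factor $1-c_1\tau/4$.

Also $\|\chi_1^+-\chi_1\|=\tau O(\epsilon+\tau)$. Fix $\delta$ and take $\epsilon+\tau$ sufficiently small. The ball is then invariant, and it contains a unique fixed orbit. This orbit attracts the ball geometrically and has a representative

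$$
\chi_*=\chi_0+O(\epsilon+\tau).\tag{11}
$$

*Step 3: the rotation.* By equivariance under reflections, a round does not enlarge the column space of $\chi$. So $\chi_1$ and its iterates have rank at most $C-1$, and so does $\chi_*$. By (11), $\Theta_*$, $\Phi_*$ and $A_*$ all have rank $C-1$, and they share a column space $\mathcal H$.

We have $\chi_*^+=Q_*\chi_*$, where $Q_*$ is orthogonal and preserves $\mathcal H$. Take $Q_*$ to be the identity on $\mathcal H^\perp$. Since $(Q_*-I)Y_*=\tau V_1(\chi_*)$, we can write $Q_*=e^{\tau\Omega_\tau}$ with $\Omega_\tau=O(\epsilon+\tau)$ supported on $\mathcal H$.

Moreover, $Q_*D_*=\tau V_2(\chi_*)$ gives $D_*=O(\tau)$. Letting $\tau\to0$ proves part 3; the ranks are preserved by (11). The logits of $s_*$ on $x_j$ are $\zeta Pe_{y_j}+O(\epsilon+\tau)$, so every sample is classified correctly.

*Step 4: global attraction.* A sufficiently low sublevel set of $U$ lies within $\delta/4$ of $O(d)Y_0$. By compactness, all flow lines from $\mathcal K$ enter it by a common time.

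The first round moves $Y$ by $O(\tau)$ and leaves $D=O(\tau)$. Later rounds are Euler steps for the flow with error $\tau O(\epsilon+\tau)$. By Grönwall's inequality, every run from $\mathcal K$ enters the contracting ball when $\epsilon,\tau$ are small.

Choose orthogonal $Q_t$ with $\|\chi_t-Q_tQ_*^t\chi_*\|=O(\varrho^t)$, where $\varrho<1$. Applying one more round gives

$$
\|(Q_{t+1}-Q_t)Q_*^{t+1}\chi_*\|=O(\varrho^t).
$$

Hence $Q_t|_{\mathcal H}$ converges geometrically to an isometry, which we extend to $Q$. This proves part 1, and part 2 follows because logits are invariant. ∎

### G. Proof of Corollary 1 and Proposition 1

By Theorem 3, every limit point of $\Omega_\tau$ has $\lfloor(C-1)/2\rfloor$ rationally independent frequencies. For small $\tau$, the fixed space of $Q_*$ within $\mathcal H$ therefore has dimension zero if $C$ is odd and one if $C$ is even.

The anchors span $\mathcal H$, so they do not converge. The averages of $Q_*^t$ tend to the projector on the fixed space, which proves part 2.

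Let $C$ be odd, and take any sequence $\tau\to0$ along which $(s_*,\Omega_\tau)$ converges, with limiting velocity $\Omega$. By Kronecker's theorem, $e^{t_0\Omega}$ is arbitrarily close to $-I$ on the limiting feature space for a suitable $t_0>0$. Put $k=\lceil t_0/\tau\rceil$. As $t\to\infty$, the mixed logits tend to $\Phi_*^\top Q_*^k\Theta_*x_j$, which is close to $-\Phi_*^\top\Theta_*x_j$. The true class then has the smallest logit. Every sequence $\tau\to0$ has such a subsequence, so part 3 holds for all small $\tau$.

For Proposition 1, the steady-state equations are

$$
(\lambda I+\Omega)\Theta=-\Phi R\Pi M^\top,\qquad
(\lambda I+\Omega)\Phi=-\Theta M(\Pi+I/C)R^\top .
$$

Eliminate $\Theta$ and multiply by the pseudoinverse $\Phi^\dagger$. Since $\Phi^\dagger\Phi=P$ and $PR=R$,

$$
\lambda^2P+\Phi^\dagger(2\lambda\Omega+\Omega^2)\Phi=R\Pi\Gamma(\Pi+I/C)R^\top.\tag{12}
$$

Appendix F gives

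$$
\Phi^\top\Phi=\sqrt2\zeta P+O(\epsilon),\qquad R=-\frac{\lambda C}{\sqrt2}P+O(\epsilon),\qquad \Omega=O(\epsilon).
$$

Subtracting the transpose of (12) from (12) therefore yields

$$
4\lambda\,O_*^\top\Omega O_*+O(\epsilon\|\Omega\|)=\frac1CR[\Pi,\Gamma]R^\top=\frac{\lambda^2C}2P[\Pi,\Gamma]P+O\big(\epsilon\|[\Pi,\Gamma]\|\big).
$$

Since $\|O_*^\top\Omega O_*\|=\|\Omega\|$, this first gives $\|\Omega\|=O(\|[\Pi,\Gamma]\|)$ and then the stated formula.

For an antisymmetric $3\times3$ matrix $\xi$, the frequency of $P\xi P$ is $|\xi_{12}+\xi_{23}+\xi_{31}|/\sqrt3$. This gives the three-class expression. ∎
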